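\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[small,compact]{titlesec}
\usepackage{times}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Beating the Linear Circuit Lower Bound for the Walsh-Hadamard Transform with Lookup Tables, in Moderately Large Characteristic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2022, Alman used lookup tables to compute the length-$N$ Walsh-Hadamard transform over a finite field faster than the conjectured arithmetic optimum of $\Theta(N\log N)$. That conjecture has since been refuted. Linear circuits of size $N(\log N)^{1/2+o(1)}$ exist, and $\Omega(N\sqrt{\log N})$ gates are provably necessary. We show that lookup tables can beat this proven bound.

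Fix $0<\delta<1$, and let $p$ be a prime with $(\log N)^\delta\le p\le 2^{(\log N)^{1-\delta}}$. We compute the transform over $\F_p$ using arithmetic operations and table lookups that read only
$$O\big(N\sqrt{\log N/\log\log N}\big)$$
field elements in total. The tables have size $N^{o(1)}$. Like a circuit, the algorithm is a fixed straight-line program for each $N$ and $p$, and is not charged for its wiring.

Over a constant-sized field of odd characteristic, the same method uses $O(N\sqrt{\log N\log\log N})$ bit operations. This improves on the known bound of $O(N(\log N)^{1/2+\eps})$, but does not beat the lower bound.
\end{abstract}

\section{Introduction}

For $N=2^n$, the Walsh-Hadamard matrix $H_N$ has rows and columns indexed by $\F_2^n$, and entries $H_N[x,y]=(-1)^{x\cdot y}$. The classical algorithm multiplies it by a vector in $O(N\log N)$ arithmetic operations. Alman~\cite{Alm22} asked whether non-arithmetic operations can do better. Over a constant-sized field, he tabulated all transforms of length about $\log N$ and obtained $O(N\log N/\log\log N)$ bit operations. This would have shown that lookup tables are more powerful than arithmetic for this problem, had the classical algorithm been optimal.

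The classical algorithm turned out to be far from optimal. Following a constant-factor improvement~\cite{AR23} and a small saving in the power of $\log N$~\cite{OAI26a}, OpenAI~\cite[Theorem 1.1]{OAI26b} gave circuits of size $O(N(\log N)^{1/2+\eps})$. The same work proved that a linear circuit for $H_N$ needs $\Omega(N\sqrt{\log N})$ gates over any field of characteristic other than $2$; see also~\cite{Tom26}. Alman~\cite{Alm26} matched this lower bound over $\mathbb{Q}$. Ye~\cite{Ye26} did so with optimal depth, and also gave circuits of size $O(N(\log N)^{1/2+\eps})$ with integer coefficients, which therefore work over every finite field.\footnote{We cite~\cite{OAI26b,Alm26} as they are reported in~\cite{Ye26,Tom26}. The proofs of our upper bounds do not depend on any of these preprints.}

Arithmetic has thus overtaken the lookup table algorithm, and the question can be asked again, this time against a proven lower bound. The argument of~\cite{Alm22} does not answer it. That argument uses the fact that consecutive layers of the classical algorithm split into small independent transforms, and any algorithm made only of such layers needs $\Omega(\log N/\log\log N)$ of them.

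In this paper, we show that lookup tables do beat every linear circuit for the Walsh-Hadamard transform when the characteristic is moderately large.

\subsection{Model of computation}

We count bit operations as in~\cite{Alm22}: a lookup in a table with $b$-bit keys and values costs $O(b)$. Our algorithms are \emph{straight-line programs}. For each $N$ and $p$ there is a fixed list of instructions, and each instruction applies an arithmetic operation or a read-only table to specified earlier values. As with circuits, we do not charge for producing this list or for the addresses of the operands. Our tables have total size $N^{o(1)}$, and the numbers involved are short enough that arithmetic can also be done by lookup.

\subsection{Results: Walsh-Hadamard Transform}

\begin{theorem}\label{thm:main}
Fix $0<\delta<1$. Let $N=2^n$, and let $p$ be an odd prime with $\log p\le n^{1-\delta}$. There is a straight-line program, with tables of total size $N^{o(1)}$, that computes the length-$N$ Walsh-Hadamard transform over $\F_p$ using
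$$O\left(N\,(\log p+\log\log N)\sqrt{\frac{\log N}{\log\log N}}\right)$$
bit operations. If moreover $p\ge n^\delta$, then all its instructions are $\F_p$-linear, and together they read $O(N\sqrt{\log N/\log\log N})$ field elements.
\end{theorem}

For $p\ge n^\delta$, this is below the linear circuit lower bound by a factor of $\sqrt{\log\log N}$. For constant $p$, it is above that bound by the same factor. Since $H_N$ has integer entries, a transform over $\F_{p^a}$ consists of $a$ transforms over $\F_p$, so extension fields are covered too. For $p>5$, the bit bound also holds for Kronecker powers of any matrix of constant order (Corollary~\ref{cor:kron}).

The main step is Theorem~\ref{thm:widen}. Roughly, it says that multiplying the number of index bits of a transform by $m$ multiplies its cost per entry by $O(\sqrt m)$, apart from an additive overhead that becomes negligible once the starting transform is large enough. The constant does not depend on $m$. This lets us pass from transforms that fit in a table to the full transform in $O(1)$ steps. There is little room to spare: an extra factor of $\sqrt{\log m}$ would cancel the entire gain from the tables.

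\subsection{Techniques and earlier work}

We owe much to the constructions of Alman~\cite{Alm26} and Ye~\cite{Ye26}, as described in~\cite[Section 15]{Ye26}. From them we take the use of sparse maps on batches, sums of chirps with low-rank error terms, isolated moves on a grid of markers, and the control graph with its three passes, which are credited there to Bebel. Lemma~\ref{lem:sparse} is a weaker analogue, modulo $M$, of a lemma of Alman over $\mathbb{Q}$. Lemma~\ref{lem:control} is a version of their control graph. We give our own proofs of both.

Their sharp bounds pass through \emph{triangular} batches, in which the outputs for one input are contaminated by other inputs. We keep every step exact. The key is Lemma~\ref{lem:family}, where a robust polynomial, in the spirit of Sherstov~\cite{She13}, cancels all contamination of low order, and a restriction to a constant fraction of the batch removes the rest. We also use the commutators of Ben-Or and Cleve~\cite{BC92}, and the separation of typical from atypical Hamming weights behind the non-rigidity theorem of Alman and Williams~\cite{AW17}.

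\section{Preliminaries}

\subsection{Notation and cost}

Logarithms are to base $2$, $[k]=\{1,\dots,k\}$, and $[A,B]=AB-BA$. We work over $\Z/M$, where $M$ is a power of an odd prime $p$. The reader may take $M=p$ until Section~\ref{sec:small}. The index set of a vector is a product of \emph{registers}, and an operator acts as the identity on the registers it does not mention. We write $\ket a$ for a standard basis vector and $\bra a$ for its transpose. The \emph{transform on $r$ bits} is $H_{2^r}$.

Fix a parameter $\beta$. A program may form a linear combination of two entries for a charge of $1$. It may also multiply $s\le2^\beta$ entries by a fixed $s\times s$ matrix, by one lookup, for a charge of $s$. A matrix $A$ of order $K$ has \emph{cost} $c$ with $\rho$ \emph{spare bits} if $A\otimes I_{2^\rho}$ has a program of total charge at most $cK2^\rho$. Thus cost is measured per entry. In the end, the spare bits will be index bits that are not currently being transformed.

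Permutations are free, and diagonal matrices cost $1$. Costs add under products and sums, plus $1$ for a sum. The cost of a direct sum is at most the average of the costs, weighted by order. If $A\otimes I$ is a submatrix of $B$ on a constant fraction of its rows, then $A$ costs at most a constant times as much as $B$, and the extra registers of $B$ count as spare bits.

\subsection{Two identities}

Let $P$ and $C$ be involutions on a register, called an \emph{ancilla}. Write $\tilde P=CPC$, and suppose that $P\tilde P=yZ$ for a sign $y$ and an operator $Z$. Take $w$ such ancillas and a \emph{port} register with values in $[w]$. A subscript $a$ means that an operator acts on ancilla $a$, and $C_*=C_1\cdots C_w$. Define
$$\mathbf Z=\sum_a\kb aa Z_a,\qquad \mathbf O=\sum_{a\ne a'}\kb{a'}aP_{a'}\tilde P_a,\qquad \mathbf L=\Big(\sum_{a'}\ket{a'}P_{a'}\Big)C_*\Big(\sum_a\bra aP_a\Big)C_*.$$
Since $C_*P_aC_*=\tilde P_a$, separating the terms of $\mathbf L$ with $a=a'$ gives
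\begin{equation}\label{eq:port}
-\mathbf O=y\mathbf Z-\mathbf L.
\end{equation}
In each term of $\mathbf O$, the operators $P$ and $\tilde P$ act on different ancillas. The error $\mathbf L$ factors through a space that is $w$ times smaller. This identity is reminiscent of port-based teleportation~\cite{IH08}. The next one suppresses its error.

\begin{lemma}\label{lem:robust}
Let $f=\sum_{S\subseteq[\ell]}\hat f_S\prod_{i\in S}Y_i$, and let $y\in\{\pm1\}^\ell$. Suppose $f$ is constant on the sign vectors at Hamming distance less than $k$ from $y$. Let $G_i=y_iE_i+N_i$, where $E_i$ and $N_i$ act on the $i$th of $\ell$ tensor factors. Writing $G_S=\bigotimes_{i\in S}G_i$ and so on, we have
$$\sum_S\hat f_S\,G_S\otimes E_{[\ell]\setminus S}=f(y)E_{[\ell]}+\sum_{|T|\ge k}\partial_Tf(y)\,N_T\otimes E_{[\ell]\setminus T}.$$
\end{lemma}

\begin{proof}
On expanding the left side, the coefficient of $N_T\otimes E_{[\ell]\setminus T}$ is the partial derivative $\partial_Tf(y)$. This is $\pm2^{-|T|}$ times the alternating sum of $f$ over the sign vectors that agree with $y$ outside $T$. It vanishes when $0<|T|<k$.
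\end{proof}

\section{Sparse Sums}

A \emph{$t$-term sum} is an operator $\sum_{\nu=1}^t\Delta_\nu g_\nu$, where the $\Delta_\nu$ are diagonal and the $g_\nu$ are commuting permutation matrices with $g_\nu^2=I$.

\begin{lemma}\label{lem:sparse}
A $t$-term sum has cost $2^{O((\log\log t)^2)}$ with $t^{O(1)}\log M$ spare bits. If $t\le\beta$, it has cost $1$.
\end{lemma}

The operator is a direct sum over the orbits of the $g_\nu$, and each orbit has at most $2^t$ elements. This proves the second claim. For the first, let $h(t)\le t$ bound the cost of the adjacency matrices of hypercubes of dimension at most $t$. We reduce the lemma to $h$, and then reduce $h$ to itself.

A \emph{tag} is a register with basis $1,z,\dots,z^{2M-1}$, where $z^{2M}=1$. Multiplication by $z$ and the derivative $\partial$ are well defined modulo $M$, and $[\partial,z]=1$. Let $\hat n=z\partial$, which is diagonal. The \emph{tagged sum} of a family $A_1,\dots,A_t$ is $\sum_jA_jz_j$, with a new tag for each $j$.

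The sums $\sum_jz_j$ and $\sum_jz_j^{-1}$ cost $O(h(t))$. Indeed, let $X$ exchange the exponents $2i$ and $2i+1$, and let $s$ be the sign given by the parity of the exponent. The part of $z$ acting on even exponents is $X(1+s)/2$. Now $\sum_jX_j$ is a direct sum of hypercubes, and $2\sum_jX_js_j=[\sum_jX_j,\sum_js_j]$. Odd exponents, and $z^{-1}$, are treated in the same way.

It follows that two kinds of families have tagged sums of cost $O(h(t))$. For diagonal matrices, use $\sum_j\Delta_jz_j=[\sum_j\Delta_j\hat n_j,\sum_jz_j]$. For commuting permutations with $g_j^{2M}=I$, conjugate $\sum_jz_j$ by the permutation that applies $\prod_jg_j^{n_j}$ when the tags have exponents $n_1,\dots,n_t$.

\begin{lemma}\label{lem:mix}
Let $(A^1_j)_j,\dots,(A^a_j)_j$ be $a=O(1)$ families, each of size at most $t$, whose tagged sums have cost at most $c$. Suppose that members of different families commute. Then every linear combination $\sum c_{j_1\dots j_a}A^1_{j_1}\cdots A^a_{j_a}$ has cost $O(c+h(t))$.
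\end{lemma}

\begin{proof}
Give $A^i_j$ the tag $z_{i,j}$. The diagonal matrix $\psi=\hat n(\hat n+1)/2$ satisfies $[z^{-1},\psi]=\partial$. Start from the diagonal matrix $\sum c_{j_1\dots j_a}\psi_{1,j_1}\cdots\psi_{a,j_a}$. A commutator with $\sum_jz_{i,j}^{-1}$ replaces each $\psi_{i,j_i}$ by $\partial_{i,j_i}$. A commutator with $\sum_jA^i_jz_{i,j}$ then replaces it by $A^i_{j_i}$. Do this for every $i$. Each of the $2a$ commutators uses each of its arguments twice.
\end{proof}

For $w$ a power of $2$, let $g(w)$ be the cost of the tagged sum of all $w^2$ matrix units $\kb{a'}a$. Split the register into two registers with $w_1,w_2\le\sqrt{2w}$ values. Apply Lemma~\ref{lem:mix} to three families: the matrix units of the first part, those of the second part, and the $w^2$ shifts $z_{aa'}$. This gives $g(w)=O(g(w_1)+g(w_2)+h(w^2))$, and hence
\begin{equation}\label{eq:units}
g(w)\le(\log 2w)^{O(1)}h(w^2).
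\end{equation}
We will also divide the pairs $a\ne a'$ in $[w]$ into $2\log w$ \emph{classes}, according to the first bit at which they differ and its value in $a$. Within a class, $a$ and $a'$ range over disjoint sets.

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
\emph{Reduction to $h$.} Let $A$ be the given sum restricted to one orbit, and let $w\in[t,2t)$ be a power of $2$. Take $w$ copies of the orbit register, indicated by superscripts, and a port. Up to a permutation, $A\otimes I$ equals
$$\sum_a\kb aaA^{(a)}=\Big(\sum_{a',\nu}\kb{a'}\nu\Delta_\nu^{(a')}\Big)\Big(\sum_{\nu,a}\kb\nu ag_\nu^{(a)}\Big)-\sum_\nu\sum_{a\ne a'}\kb{a'}a\Delta_\nu^{(a')}g_\nu^{(a)}.$$
Lemma~\ref{lem:mix} applies to each bracket. It also applies to each class of the last sum, since there the $\Delta$'s and the $g$'s act on different copies. By~\eqref{eq:units}, the cost is $(\log t)^{O(1)}h(4t^2)$.

\emph{Recursion for $h$.} Let $m=\lceil\sqrt t\,\rceil$. Index the directions of the hypercube by at most $t$ pairs $(u,v)\in[m]^2$. Take a data register $\F_2^m\otimes\F_2^m$, and let $X^Y$ be its translation by $Y$. An ancilla holds $(\alpha',\alpha'')\in\F_2^m\times\F_2^m$. Let $C$ apply $X^{\alpha'\otimes\alpha''}$, and let $P$ add $(e_u,e_v)$ to the ancilla. Then
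$$P\tilde P=X^{e_u\otimes e_v}Z,\qquad\text{where }Z=X^{e_u\otimes\alpha''}X^{\alpha'\otimes e_v}.$$
On each character of the data register, $y=X^{e_u\otimes e_v}$ is a sign, so~\eqref{eq:port} applies. Let $w\in[\sqrt m,2\sqrt m)$ be a power of $2$, and take seven ports, each with its own $w$ ancillas. Apply Lemma~\ref{lem:robust} with $f$ the majority of seven signs, $k=4$, $G_i=-\mathbf O$, $E_i=\mathbf Z$ and $N_i=-\mathbf L$. Then sum the resulting identity over $(u,v)$. We consider its three parts.

The main term leaves the ports and ancillas unchanged. Let $(a',a'')$ be the sum of the seven ancillas selected by the ports. The main term is the sum of the translations by $\Theta(e_u\otimes e_v)$, where
$$\Theta(Y)=Y+(Y\mathbf 1)\otimes a''+a'\otimes(Y^{\mathsf T}\mathbf 1).$$
For a quarter of the ancilla values, both $a'$ and $a''$ have even weight. In that case $\Theta(Y)=0$ implies, in turn, that $\mathbf 1^{\mathsf T}Y\mathbf 1=0$, that $Y\mathbf 1=Y^{\mathsf T}\mathbf 1=0$, and that $Y=0$. So these translations are independent, and their sum is a direct sum of copies of the desired hypercube. It suffices to compute the other two parts.

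For the left side, fix $S$ and a class for each port in $S$. Factor each $P$, $\tilde P$ and $Z$ into a part depending on $u$ and a part depending on $v$. Together with the matrix units of the ports, these parts form $O(1)$ families of size $O(wm)$. Different families commute, because $P$ and $\tilde P$ act on different ancillas and the data register is only ever translated. So Lemma~\ref{lem:mix} applies.

For the error terms, fix $T$ and four ports in $T$, and apply $C_*$ to their ancillas. Next, for all $(u,v)$ at once, apply the four factors $\sum_a\bra aP_a$ and write $(u,v)$ into the four vacated ports. There is room because $w^4\ge m^2$, and this is one use of Lemma~\ref{lem:mix}. Different pairs $(u,v)$ now occupy different entries. Hence all the remaining factors, except for the four factors $\sum_{a'}\ket{a'}P_{a'}$, can be applied directly at cost $O(1)$. One more use of Lemma~\ref{lem:mix} applies those four and sums over $(u,v)$.

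Altogether $h(t)\le(\log t)^{O(1)}h(O(t^{3/4}))$, which gives the claimed cost. The registers introduced along any chain of recursive calls have $t^{O(1)}\log M$ bits in total.
\end{proof}

\section{Sums of Small Transforms}

Fix $d\ge1$. A \emph{letter} is a register holding $x=(\xi,\eta)\in\F_2^d\times\F_2^d$. Let $Q(x)=\xi\cdot\eta$. All other registers will be bit strings, called \emph{labels}. A \emph{weighted translation} is a translation of the labels times a diagonal matrix on the labels. An operator on the labels that changes only $s$ prescribed bits is a sum of $2^s$ weighted translations.

From now on we describe operators in the \emph{frequency basis}, that is, after conjugating by the Walsh-Hadamard transform on every letter. Costs still refer to the original basis. An invertible $\F_2$-linear substitution on the letters is a permutation in both bases, and a transform on some of the letters is the same in both. A diagonal matrix in the frequency basis takes two transforms on the letters it depends on.

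Let $V=\diag((-1)^{Q(x)})$ in the frequency basis, and let $V_J$ apply $V$ to each letter in a set $J$. In the original basis, $V$ has entries $2^{-d}(-1)^{Q(x+x')}$. Hence $V_J$ is the transform on $2d|J|$ bits, up to permutations and invertible diagonal matrices.

The next lemma computes a sum of exponentially many such transforms with a constant number of larger ones.

\begin{lemma}\label{lem:family}
Suppose the transforms on at most $2dq^2$ bits have cost $\tau\ge1$ with $\rho$ spare bits. Let $A=\sum_\nu A_\nu\otimes V_{J_\nu}$ have at most $2^q$ terms, where each $A_\nu$ is a weighted translation and $|J_\nu|\le q$. Then $A$ has cost $O(\tau)+2^{O(\log^2q)}$ with $\rho+O(dq^2)+2^{O(q)}\log M$ spare bits. For some absolute constant $c$, the cost is $O(\tau)$ whenever $2^{cq}\le\beta$.
\end{lemma}

We first encode the letters redundantly, using the multiplication codes of Chudnovsky and Chudnovsky~\cite{CC88}.

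\begin{lemma}\label{lem:code}
There are $k\in[q,8q)$, $\ell\in[k,252k]$, and $\F_2$-linear maps $x\mapsto x^{(i)}$, for $i\in[\ell]$, from $q$ letters to one letter, with the following property. If two inputs have different values of $\sum_{j\le q}Q(x_j)$, then their words $(Q(x^{(i)}))_{i\in[\ell]}$ differ in at least $2k$ places.
\end{lemma}

\begin{proof}
Let $k\in[q,8q)$ be a power of $8$. The Garcia-Stichtenoth tower~\cite{GS96} contains a curve over $\F_{64}$ with genus at most $k$ and at least $7k$ rational points. Take the functions whose only pole has order at most $2k$ and lies at one fixed rational point, and evaluate them at $7k-1$ other rational points. By Riemann-Roch, this code has dimension at least $k$, so there is a systematic linear encoding $\mathcal E$ of $\F_{64}^q$ into it. A nonzero sum of coordinatewise products of two codewords has at most $4k$ zeros, so it has weight at least $2k$.

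For $s\in[d]$, let $\xi^s,\eta^s\in\F_2^q$ collect the $s$th bits of the two halves of the input letters. The word $\sum_s\mathcal E(\xi^s)*\mathcal E(\eta^s)$ has $Q(x_1),\dots,Q(x_q)$ as its systematic coordinates. So our two inputs give words that differ in at least $2k$ symbols. Expanding in a basis of $\F_{64}$ over $\F_2$, each symbol is a function of $36$ bits of the form $\sum_s\lambda(\xi^s)\lambda'(\eta^s)$, with $\lambda,\lambda'$ linear. Each such bit is $Q$ of a linear image of $x$. Take all $\ell=36(7k-1)$ of these images.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:family}]
Call the given letters the \emph{data}. Every operator below preserves the data in the frequency basis, so we may treat the data as parameters. Let $x_{\nu,i}$ be the $i$th image in Lemma~\ref{lem:code} of the letters in $J_\nu$, padded with zeros. Let $y_{\nu,i}=(-1)^{Q(x_{\nu,i})}$. By that lemma, there is one multilinear polynomial $f$ that, for all $\nu$ and all data, equals the sign $V_{J_\nu}$ at every sign vector at distance less than $k$ from $y_\nu$.

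Our ancillas will be letters $\alpha$. For given $\nu$ and $i$, let $C=V$, and let $P$ add $x_{\nu,i}$ to $\alpha$. Writing $x_{\nu,i}=(\xi,\eta)$, we have $P\tilde P=y_{\nu,i}Z_{\nu,i}$, where $Z_{\nu,i}$ multiplies by $(-1)^{(\eta,\xi)\cdot\alpha}$. If $H$ is the transform on the ancilla, then $HZ_{\nu,i}H^{-1}$ adds $(\eta,\xi)$ to $\alpha$. Maps that add linear functions of the data to ancillas are commuting involutive permutations, so they may be used in Lemma~\ref{lem:sparse}.

\emph{Step 1: a more convenient target.} Add one label bit for each $\nu$. Let $\gamma_\nu$ flip bit $\nu$, with a sign given by the parity of the earlier bits. Then $\gamma_\nu\gamma_{\nu'}+\gamma_{\nu'}\gamma_\nu$ is $2I$ if $\nu=\nu'$, and $0$ otherwise. On $\ell$ ancillas, put $Z_\nu=\bigotimes_iZ_{\nu,i}$ and
$$A'=\sum_\nu\gamma_\nu V_{J_\nu}Z_\nu,\qquad A''=\sum_\nu\gamma_\nu A_\nu Z_\nu.$$
Then $A'A''+A''A'=2A$. Conjugating $A''$ by the transform on the ancillas gives a $2^q$-term sum. So it remains to compute $A'$.

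\emph{Step 2: cells.} Let $w$ be a large constant power of $2$. A \emph{cell} consists of a port, $w$ ancillas, and a \emph{marker} with $2w$ values. Among the marker values are $\bot$, of weight $0$; the values $1,\dots,w$, of weight $1$; and $\top$, of weight $2$. The others have weight $0$. Define the marker operators
$$e=\kb\top\bot,\qquad K=I+\sum_{a\in[w]}\big(\kb a\bot-\kb\top a\big).$$
They satisfy $K^{-1}eK=e$ and $K^{-1}\kb aaK=(\ket a+\ket\top)(\bra a+\bra\bot)$. Let $\Psi$ apply $C_a$ when the marker is $a\in[w]$, and apply $H$ to all $w$ ancillas otherwise. For given $\nu$ and $i$, consider the cell operators
$$E^\circ=e\otimes\sum_a\kb aaHZ_aH^{-1},\qquad G^\circ=-\sum_a\kb aa\otimes\sum_{a'\ne a}\kb{a'}aP_{a'}P_a,$$
where the first tensor factor is the marker. By~\eqref{eq:port}, the conjugation $Y\mapsto(\Psi K)^{-1}Y(\Psi K)$ turns them into
$$E=e\otimes\mathbf Z,\qquad G=y_{\nu,i}E-e\otimes\mathbf L+\Gamma.$$
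Here $\Gamma$ collects the terms that raise the weight of the marker by at most $1$.

\emph{Step 3: isolated moves.} Take a grid of cells with $\ell$ rows and $2w\ell$ columns. A \emph{choice} is a set of one cell from each row. Let $\mathcal U$ be a list of $(2w)^\ell/16$ choices. A word of markers is a \emph{source} if exactly one $U$ in the list is entirely $\bot$, and if, after the markers of $U$ are changed to $\top$, exactly one member of the list is entirely $\top$. The changed word is its \emph{target}. Distinct sources have distinct targets.

Pick the list at random. Given that $U$ is entirely $\bot$ in a random word, another member $U'$ is entirely $\bot$ with probability
$$(2w)^{-\ell}\,\mathbb E\,(2w)^{|U\cap U'|}\le(2w)^{-\ell}(1+1/\ell)^\ell\le3(2w)^{-\ell}.$$
The same holds for $\top$ after the change. So the expected fraction of words that are sources is at least $\frac1{16}(1-\frac6{16})\ge\frac1{32}$. Fix a list attaining this.

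The total weight of a random word has standard deviation $O(\ell)$, and $k=\Omega(\ell)$. By Chebyshev's inequality and averaging, a constant fraction of all words are sources whose weights lie in one interval of $\lceil k/3\rceil$ integers. Keep only those sources and their targets.

\emph{Step 4: the main computation.} Let
$$Y=\sum_{U\in\mathcal U}\sum_\nu\sum_S\hat f_S\;\gamma_\nu\otimes G^\circ_S\otimes E^\circ_{[\ell]\setminus S},$$
where the $i$th factor acts on the cell of $U$ in row $i$. This is a $2^{O(q)}$-term sum. Conjugate it by $\Psi K$ on every cell of the grid. For each marker word, the $\Psi$'s take $O(1)$ transforms on $O(dq^2)$ bits, so they cost $O(\tau)$. The $K$'s cost $O(q^2)$.

In each term, the conjugation cancels on the cells outside $U$. By Lemma~\ref{lem:robust}, the result is $\sum_{U,\nu}\gamma_\nu V_{J_\nu}E_{[\ell]}$ plus error terms. Restrict its columns to the kept sources and its rows to their targets. The main term sends each source to its own target, and applies $A'$ using the ancillas selected by the ports of its choice $U$. It is therefore $A'\otimes I$ up to permutations, on a constant fraction of the entries.

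An error term is indexed by $\theta=(U,\nu,T_1,T_2)$, where $T_1,T_2\subseteq[\ell]$ are disjoint and $|T_1|+|T_2|\ge k$. It has the factor $-e\otimes\mathbf L$ in the rows of $T_1$, the factor $\Gamma$ in the rows of $T_2$, and $E$ in the other rows. It raises the weight by at most $2\ell-|T_2|$. Going from any kept source to any kept target raises the weight by more than $2\ell-\lceil k/3\rceil$. Thus all terms with $|T_2|\ge k/3$ vanish under the restriction. We compute the remaining terms and subtract them.

\emph{Step 5: the remaining errors.} Each remaining term has $|T_1|>2k/3$. After applying $C$ to all ancillas of the grid, which we do only once, we evaluate it in three stages.
\begin{enumerate}
\item Apply $\bra\bot$ to the markers of $U$ outside $T_2$, and apply $\sum_a\bra aP_a$ in the rows of $T_1$.
\item Apply $C$ to all ancillas again. Then apply the factors $\Gamma$, $\mathbf Z$, $\gamma_\nu$ and $(-1)^{|T_1|}\partial_{T_1\cup T_2}f(y_\nu)$.
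\item Apply $\ket\top$ and $\sum_{a'}\ket{a'}P_{a'}$ to restore the deleted markers and ports.
\end{enumerate}
The first stage deletes $n_\theta=O(\ell)$ label bits, where $2^{-n_\theta}=(2w)^{-\ell+|T_2|}w^{-|T_1|}\le(2w)^{-\ell}(2/w)^{k/3}$. There are at most $(2w)^\ell2^q3^\ell$ terms. Hence, for a large enough absolute constant $w$,
$$\sum_\theta2^{-n_\theta}\le2^{-\ell}.$$
The second stage costs $O(\ell\tau)$ per remaining entry, since $\partial_{T_1\cup T_2}f(y_\nu)$ is diagonal and depends on only $q$ letters. We run it separately for each $\theta$, at a total cost of $O(\tau)$.

We run all the first stages together. By Kraft's inequality, there is a prefix-free set of strings with lengths $n_\theta$. Store the output for $\theta$ at the labels whose first $n_\theta$ marker and port bits spell its string, moving any displaced bits into the deleted positions. Each first stage now changes at most $2n_\theta$ label bits, so the sum of all of them is a $2^{O(q)}$-term sum. The same is true of the third stages.

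Lemma~\ref{lem:sparse} now gives the stated cost and number of spare bits. If $2^{cq}\le\beta$, then each of the $2^{O(q)}$-term sums costs $1$, and so does the product of the $K$'s.
\end{proof}

\section{A Control Graph}

A \emph{group} will consist of $D^2$ letters and a label register, called its \emph{word}. Let $W$ apply $V$ to every letter of the group. We will write $W$ in terms of operators whose terms each involve only $O(D)$ letters, together with one operator that acts on few words.

A \emph{control graph} is a directed acyclic graph of \emph{positions}, with a start and an end. Each edge carries a translation of the word times a diagonal matrix with entries in $\{0,\pm1\}$, and it may also carry $V$ on one letter. The graph computes the sum, over all paths from the start to the end, of the product of the operators on the path. A \emph{vertex} is a pair of a position and a word. Two vertices are joined when an edge has a nonzero entry between them.

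\begin{lemma}\label{lem:control}
Fix $0<\eps\le1/2$, and let $D=16^\lambda$ for an integer $\lambda\ge1$. There is a control graph for $W\otimes I$ with $D^{O(1)}$ positions, out-degree at most $2$, and words of $O(D^2)$ bits, such that the following hold.
\begin{enumerate}
\item Each vertex $v$ has a set $J(v)$ of letters, and every path from $v$ to $v'$ carries $\pm V_{J(v')}V_{J(v)}$.
\item Some vertices, none at the start or end, are marked. Their number is at most $\eps$ times the number of words. Every path of vertices with unmarked interior has length $O_\eps(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Make the $256^\lambda$ letters the leaves of $2^\lambda$ complete $128$-ary trees. Leaves have level $0$, and roots have level $\lambda$. The word has one bit for each node $u$. On that bit, let $X$ be the flip and $\sigma=\diag(1,-1)$. Define
$$T_u=\sigma+\kb10\otimes B_u,$$
where $B_u$ is $V$ on letter $u$ if $u$ is a leaf, and is otherwise the product of $T_{u'}$ over the children $u'$ of $u$. By induction, $B_u$ and $T_u$ are involutions. Multiplying out $2\times2$ matrices gives
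\begin{equation}\label{eq:three}
I\otimes B_u=(\sigma X)\,T_u\,(\sigma X\sigma)\,T_u\,X\,T_u\,\sigma.
\end{equation}
The graph of $T_u$ has two parallel routes. One is a single edge $\sigma$. The other is a \emph{raise} $\kb10$, followed by the graphs of the children in series. At a leaf, the raise carries $V$.

A \emph{block} of depth $j$ computes the product of $T_u$ over the level-$j$ nodes of $2^{\lambda-j}$ trees. For $j=\lambda$, it is the graph of a root. For $j<\lambda$, split its trees into two halves, and treat one half after the other. In each half, apply~\eqref{eq:three} to all nodes of level $j+1$ at once. This uses six blocks of depth $j+1$ and eight connecting edges. Finally, applying~\eqref{eq:three} to all leaves at once computes $W$ from three blocks of depth $0$.

There are $3\cdot6^j$ blocks of depth $j$. Inside such a block, bits of level at most $j$ change only by raises. For the first property, let $J(v)$ be the set of leaves whose bit is $1$, complemented if the connecting edges before $v$ flip the leaf bits an odd number of times.

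Let $a$ be a large constant. Call a set of $s$ bits \emph{$j$-unbalanced} if its weight differs from $s/2$ by more than $a(j+1)\sqrt s$. At either end of a block of depth $j$, mark a word if, within the trees of that block, the bits of level $j$ or the bits of level at most $j$ are $j$-unbalanced. At every position in a block of depth $\lambda$, mark a word if the bits of its tree are $\lambda$-unbalanced. By Hoeffding's inequality, the number of marked vertices divided by the number of words is at most $\sum_j2^{O(j+1)}\exp(-2a^2(j+1)^2)$. This is at most $\eps$ for large $a$.

Take a path with unmarked interior, and delete its first and last edges. Call a block \emph{complete} if the path traverses all of it. A raise at level $j$ lies in one block of each depth, and there are three cases.
\begin{itemize}
\item Its block of depth $j$ is complete. Such a block has $D^2/256^j$ bits of level $j$ and unmarked ends, so it contains at most $2a(j+1)D/16^j$ raises at this level. Summing over all blocks gives $O(aD)$.
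\item That block is not complete, but a deeper one is. Let $j'$ be the least such depth. At most two blocks of any depth are partly traversed, so at most $12$ blocks of depth $j'$ arise in this way. Each contains at most $2a(j'+1)D\sqrt{2/2^{j'}}$ raises at levels up to $j'$. The sum is again $O(aD)$.
\item Its block of depth $\lambda$ is not complete. There are at most two such blocks, and the path makes at most $2a(\lambda+1)D\sqrt{2/2^\lambda}$ raises in each.
\end{itemize}
So there are $O(aD)$ raises. Every other edge is a connecting edge or an edge $\sigma$. An edge $\sigma$ belongs to a root, to a child of a node raised on the path, or to a child of one of the at most $\lambda$ nodes inside whose graphs the path begins. The length is therefore $O(aD+6^\lambda)=O(aD)$.
\end{proof}

We store the marked vertices as words, by an injection $\iota$ that uses only $D^{O(1)}$ translations. To build it, take the positions one at a time. At most half of all words are ever occupied, so some translation sends at least half of the unplaced marked words at the current position to free words. After $O(D^2)$ repetitions, all of them are placed.

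Now split each path from the start to the end at its first and last marked vertices, if it has any. This gives
\begin{equation}\label{eq:split}
W\otimes I=F_0+F_3F_2F_1.
\end{equation}
Here $F_0$ sums the paths with no marked vertex, and $F_1$ sums the paths from the start to a first marked vertex. The operator $F_2$ sums all paths between marked vertices, including those of length $0$, and $F_3$ sums the paths from a last marked vertex to the end. Through $\iota$, all four act on one group. We will use three facts about them.
\begin{enumerate}
\item[(a)] Each of $F_0,F_1,F_3$ is a sum of $2^{O(D)}$ terms, each a weighted translation times some $V_J$ with $|J|=O(D)$. This is because there are only $2^{O(D)}$ paths of positions of length $O(D)$.
\item[(b)] Each $F_i$ equals $\Phi'\bar F_i\Phi$. Here $\bar F_i$ is obtained by replacing $V$ with $I$, and each of $\Phi,\Phi'$ applies $V_J$ for a set $J$ depending on the word.
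\item[(c)] For $F_2$, these sets $J$ can be taken to be empty outside a fraction $\eps$ of the words.
\end{enumerate}

\section{Walsh-Hadamard Transform}

In this section, the field is $\F_p$ with $p$ sufficiently large. We remove that assumption in Section~\ref{sec:small}.

\subsection{Shears}

Suppose each of $m$ registers has a \emph{state}. Let $N_g$ act on register $g$, taking state $s$ to state $s'\ne s$ and annihilating the other states. Put $U=\sum_gN_g$. The $N_g$ commute and square to zero, so
$$\mathcal S:=\prod_g(I+N_g)=\sum_{j\le m}U^j/j!.$$
The \emph{level} of an index is its number of registers in state $s'$, and $U$ raises it by $1$. Let $\Pi_0$ project onto a window of $k$ consecutive levels. Let $\Pi_-$ and $\Pi_+$ project onto the levels below and above the window, and let $\Pi=\Pi_-+\Pi_+$. Define
$$\mathcal S_<=\sum_{j<k}\frac{U^j}{j!},\qquad U_k=\frac{U^k}{k!},\qquad R=\sum_{i=0}^{m-k}\frac{k!}{(k+i)!}U^i,$$
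omitting all powers of $U$ above $m$. Then $\mathcal S-\mathcal S_<=RU_k=U_kR$, and this operator never takes one level of the window to another. Hence
\begin{equation}\label{eq:shear}
\mathcal S=\mathcal S_<+(R\,\Pi_+)\,U_k\Pi_0+\Pi_0U_k\,(\Pi_-R)+\Pi(\mathcal S-\mathcal S_<)\Pi.
\end{equation}
The three \emph{tail operators} $R\,\Pi_+$, $\Pi_-R$ and $\Pi(\mathcal S-\mathcal S_<)\Pi$ have all their nonzero rows and columns outside the window. The rest of~\eqref{eq:shear} takes $O(k)$ multiplications by $U$.

\begin{lemma}\label{lem:zeta}
Let $m\le2^D<p$. The zeta transform $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes m}$ has cost $2^{O(\log^2D)}\sqrt m$ with $2^{O(D)}\log p$ spare bits.
\end{lemma}

\begin{proof}
Use~\eqref{eq:shear}, with the window consisting of the levels within $\sqrt{2m\ln m}$ of $m/2$. Here $U$ is an $m$-term sum, and the tails contain a fraction $O(m^{-4})$ of the indices. We can therefore compute $R\,\Pi_+$, $\Pi_-R$ and $\Pi_\pm\mathcal S\Pi_\pm$ by multiplying by $U$ directly within a tail. Only $\Pi_+\mathcal S\Pi_-$ remains. Its entry for sets $y$ and $x$ is the indicator of $x\subseteq y$, which equals $\sum_{T\subseteq x\cap\bar y}(-1)^{|T|}$. The sets $x$, $\bar y$ and $T$ all lie in the lower tail, so this too can be computed directly.
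\end{proof}

\subsection{Enlarging a transform}

\begin{theorem}\label{thm:widen}
Let $D\ge16$ be a power of $16$ with $2^D<p$, and let $r\ge2D^2$. Suppose the transforms on at most $r$ bits have cost $\tau\ge1$ with $\rho$ spare bits. Then, for every $m\le2^D$, the transforms on at most $mr$ bits have cost
$$O\big((\tau+\omega)\sqrt m\big)$$
with $\rho+O(r)+2^{O(D)}\log p$ spare bits, where $\omega=2^{O(\log^2D)}$. For some absolute constant $c_0$, we can take $\omega=1$ whenever $2^{c_0D}\le\beta$.
\end{theorem}

\begin{proof}
At most doubling $r$ and $\tau$, we may assume $r=2dD^2$, so that the letters of a group have $r$ bits. We show by induction on $m$ that $W^{\otimes m}$ has cost at most $\Lambda\sqrt m$, where $\Lambda$ is a large constant multiple of $\tau+\omega$. This suffices, because leftover bits cost only another $\tau$. The case $m=1$ is the hypothesis.

Let $m\ge2$, and fix a small constant $\eps>0$ for~\eqref{eq:split}. Write $B$ for any quantity that is $O_\eps((\tau+\omega)\sqrt m)$, with a constant independent of $\Lambda$. By splitting the letters into two parts and using induction, any $V_J$ on the $m$ groups costs at most $2\Lambda\sqrt m+B$.

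Give each group a state with four values. For an operator $F$ on one group, let $\kappa(F)$ be the cost of the shear
$$(I+\kb{s'}s\otimes F)^{\otimes m}.$$
It does not depend on the choice of states $s\ne s'$. Multiplying two shears, conjugating by signs, and taking a group commutator through a third state~\cite{BC92} give, respectively,
$$\kappa(F+F')\le\kappa(F)+\kappa(F'),\qquad\kappa(-F)\le\kappa(F)+2,\qquad\kappa(FF')\le2\kappa(F)+2\kappa(F')+4.$$
As $W^2=I$, three shears by $\pm W$ on a pair of states multiply to $\left[\begin{smallmatrix}0&-W\\W&0\end{smallmatrix}\right]$. So six shears give $W^{\otimes m}$ up to a signed permutation. By~\eqref{eq:split}, its cost is $O(1+\sum_i\kappa(F_i))$, with an absolute constant.

\emph{The operators $\bar F_i$.} If $F$ is a signed partial permutation of the words, then its shear is, up to signs, a direct sum of zeta transforms on at most $m$ bits. So Lemma~\ref{lem:zeta} bounds $\kappa(F)$. This covers the edges of the control graph with $V$ removed, their restrictions to unmarked vertices, and the restriction of $\iota$ to one position.

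Order the positions topologically. A sum of paths between two positions is a sum, over the edges crossing their midpoint, of a product of that edge and two shorter sums of paths. This recursion has depth $O(\log D)$, and each step multiplies $\kappa$ by $D^{O(1)}$. Thus $\kappa(\bar F_i)\le2^{O(\log^2D)}\sqrt m=B$.

By fact (b), the shear of $F_i$ is $\mathbf\Phi\bar{\mathcal S}\mathbf\Phi$, where $\bar{\mathcal S}$ is the shear of $\bar F_i$. The operator $\mathbf\Phi$ applies $\Phi$ to the groups in state $s$, and $\Phi'$ to those in state $s'$. It is a direct sum, over the labels, of operators $V_J$.

\emph{The operator $F_2$.} By fact (c) and Markov's inequality, for all but a fraction $\sqrt\eps$ of the labels, $\mathbf\Phi$ acts on at most $\sqrt\eps\,m$ groups. By induction,
$$\kappa(F_2)\le B+2(\eps^{1/4}+2\sqrt\eps)\Lambda\sqrt m.$$

\emph{The operators $F_0,F_1,F_3$.} Apply~\eqref{eq:shear} with a window of $k=O_\eps(\sqrt m)$ levels centered at $m/4$, chosen so that the tails contain at most a fraction $\eps$ of the labels. By fact (a) and the bound $m\le2^D$, Lemma~\ref{lem:family} applies to $U$ with $q=O_\eps(D)$. The transforms it needs have $2dq^2=O_\eps(r)$ bits. Hence the $O(k)$ multiplications by $U$ cost $B$.

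Each tail operator is the conjugate by $\mathbf\Phi$ of the corresponding operator for $\bar F_i$, which we denote with a bar. We need $\mathbf\Phi$ only on the tails, so its six uses cost at most $12\eps\Lambda\sqrt m+B$. The operator $\bar{\mathcal S}$ costs $B$, as shown above. So does $\bar{\mathcal S}_<$, since $\bar U$ is a $t$-term sum with $t=2^{O(D)}$.

We compute $\bar R\,\Pi_+$ by repeatedly multiplying by $\bar U$. After $j$ multiplications, the vector is supported on levels at least $m/4+j$, which contain at most a fraction $\exp(-2j^2/m)$ of the labels. Use Lemma~\ref{lem:sparse} for the first $\lceil\sqrt{m\ln(mt)}\,\rceil$ multiplications. Each later one costs $O(1/m)$ when done directly. The total is $B$. For $\Pi_-\bar R$, use Horner's rule. A vector with $j$ multiplications still ahead of it is needed only on levels at most $m/4-j$, so the same bound holds.

In total, $W^{\otimes m}$ costs at most $B+O(\eps^{1/4})\Lambda\sqrt m$. Choose $\eps$ so that the second term is at most $\Lambda\sqrt m/2$, and then choose $\Lambda$ so that the first is too. This completes the induction.

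The recursion has depth at most $D+1$, and each level adds $O(mD^2)$ label bits. The other spare bits are needed only once along a chain of recursive calls, at its end. Finally, if $2^{c_0D}\le\beta$, then Lemma~\ref{lem:family} has cost $O(\tau)$, and every operator on the $O(mD^2)$ label bits alone has cost $1$. So we can take $\omega=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} for $p\ge n^\delta$]
Assume $n$ is large, and let $\beta=\lfloor(\delta/3)\log n\rfloor$. Then $4^\beta\log p=o(n)$. So we can tabulate the products of all matrices and vectors of order at most $2^\beta$ in space $N^{o(1)}$. Each unit of charge reads $O(1)$ field elements and takes $O(\log p)$ bit operations.

We maintain a value $r$ such that the transforms on at most $r$ bits have cost $O(\sqrt{r/\beta})$. Initially $r=\beta$. Theorem~\ref{thm:widen} lets us multiply $r$ by any $m\le2^D$, losing a constant factor, provided that $\omega=O(\sqrt{r/\beta})$. We apply it in three phases.
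\begin{enumerate}
\item Let $D$ be the largest power of $16$ with $2^{c_0D}\le\beta$. Then $\omega=1$ and $2^D=\beta^{\Omega(1)}$, so $O(1)$ applications reach $r\ge\beta^2$.
\item Let $D$ be the least power of $16$ with $D\ge\log^3\beta$. Then $\omega=\beta^{o(1)}$, and one application reaches $r\ge2^{\log^3\beta}$.
\item Let $D$ be the largest power of $16$ with $D\le\gamma\log n$, for a small constant $\gamma=\gamma(\delta)>0$. Then $\omega=2^{O(\log^2\beta)}\le\sqrt{r/\beta}$ and $2^D=n^{\Omega(1)}$. For any constant $0<c<1$, we reach $r\in[cn/2,cn]$ in $O_\delta(1)$ applications.
\end{enumerate}
Throughout, $2^D<p$ and $r\ge2D^2$. The number of spare bits is $O_\delta(cn)+n^{O(\gamma)}\log p$, which is at most $n/2$ when $c$ and $\gamma$ are small enough. Split the $n$ index bits into $O(1)$ parts of at most $r$ bits each. Transform each part in turn, using the other index bits as spare bits. The total charge is $O(N\sqrt{n/\beta})$.
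\end{proof}

\subsection{Small characteristic}\label{sec:small}

The only divisions by numbers other than $2$ occur in~\eqref{eq:shear}. When $p\le m$, we carry them out with a few extra $p$-adic digits. Little precision is lost, for the same reason as in the solution of $p$-adic differential equations~\cite{LV16}.

\begin{proof}[Proof of Theorem~\ref{thm:main} for $p<n^\delta$]
Suppose we want to apply~\eqref{eq:shear} modulo $M$. Let $\pi$ be the largest power of $p$ with $\pi\le m$, and lift the input to the integers. The matrix $U$ is defined over $\Z[1/2]$. So is $U^j/j!$, since it is a sum of products of distinct $N_g$.

We evaluated each of $\mathcal S_<$, $U_k$ and $R$ by one run of steps. Each step multiplies by $U$ and divides by an integer in $[m]$, and consecutive steps divide by consecutive integers. Hence any $j$ consecutive steps multiply by
$$\frac{U^j}{j!}\cdot\binom aj^{-1}\qquad\text{for some }a\le m.$$
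By Kummer's theorem, the power of $p$ dividing $\binom aj$ is at most $\pi$. The same applies to the barred operators, and $\mathbf\Phi$ and the projections have no $p$ in their denominators.

Do each multiplication modulo $M\pi^3$. After the division that follows, the error is a multiple of $M\pi^2$. It then passes through at most two runs, so its effect on the output is a multiple of $M$. The power of $p$ in the denominator of any intermediate value is at most $\pi$. After scaling by $\pi$, it therefore suffices to call all subroutines modulo $M\pi^4$. The divisions are done by table lookup.

Charge $\log M+\log n$ bits for an entry modulo $M$. Since $\pi^4\le n$ for small $\gamma$, passing to $M\pi^4$ at most doubles this charge. We now run the induction of Theorem~\ref{thm:widen} for all the moduli that arise. Each of its terms grows by at most an absolute constant factor, which is absorbed by a smaller $\eps$ and a larger $\Lambda$.

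The total depth of recursion is $O(\log n)$, so every modulus has $O(\log^2n)$ bits. The bounds on the spare bits and on the size of the tables therefore still hold. The program uses $O(N(\log p+\log n)\sqrt{n/\beta})$ bit operations.
\end{proof}

\begin{corollary}\label{cor:kron}
Fix $s\ge2$ and $0<\delta<1$. Let $N=s^k$, and let $p>5$ be a prime with $\log p\le(\log N)^{1-\delta}$. The bound on bit operations in Theorem~\ref{thm:main} holds for $A^{\otimes k}$, for every $A\in\F_p^{s\times s}$.
\end{corollary}

\begin{proof}
The matrix $A$ is a product of $O(s^2)$ diagonal matrices, permutations and elementary row additions. The $k$th Kronecker power of a row addition is a direct sum of zeta transforms. Since
$$H_2\diag(2,-1)H_2\diag(3,1)H_2=\begin{bmatrix}6&0\\10&8\end{bmatrix},$$
each zeta transform reduces to three Walsh-Hadamard transforms and diagonal matrices. Use Theorem~\ref{thm:main}, with $\delta/2$ in place of $\delta$, for those on at least $k/s$ bits. The others contain a fraction $2^{-\Omega(k)}$ of the entries, so the classical algorithm suffices for them.
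\end{proof}

\section{Conclusion}

We proved that, for primes between $(\log N)^\delta$ and $2^{(\log N)^{1-\delta}}$, lookup tables compute the Walsh-Hadamard transform asymptotically faster than any linear circuit can. Two questions remain open.

The first is whether the same holds over $\F_3$. In small characteristic we lose a factor of $\log\log N$, and all of it comes from the factorials in~\eqref{eq:shear}. A replacement for that identity with no divisions and constant overhead would remove the loss.

The second is whether Theorem~\ref{thm:main} is optimal. Its order of growth is a lower bound for \emph{layered} programs with linear tables on $b\le(\log N)^{O(1)}$ entries. In such a program, each layer reads only the previous one, and we also allow linear combinations of any length, charged per term. To see this, note that a program with $d$ layers and total charge $S$ has $S\ge dN$ by rank. It also gives a layered linear circuit with at most $bS$ wires. A bound of Obuchi, stated in~\cite[Theorem 14.4]{Ye26}, then gives $bS\ge dN^{1+1/(2d^2)}$. So either $S\ge N\log N$, or $d=\Omega(\sqrt{\log N/\log\log N})$. Our programs are not layered, since they make long computations on small fractions of the entries. We do not have a matching lower bound for general programs.

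\begin{thebibliography}{OAI26b}
\small

\bibitem[Alm22]{Alm22} J. Alman. Faster Walsh-Hadamard transform and matrix multiplication over finite fields using lookup tables. arXiv preprint, November 2022.

\bibitem[Alm26]{Alm26} J. Alman. Preprint on $O(N\sqrt{\log N})$ circuits for Fourier and Walsh-Hadamard transforms, 2026. Reference [Alm26b] of~\cite{Ye26}.

\bibitem[AR23]{AR23} J. Alman and K. Rao. Faster Walsh-Hadamard and discrete Fourier transforms from matrix non-rigidity. In \emph{STOC}, 2023.

\bibitem[AW17]{AW17} J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In \emph{STOC}, 2017.

\bibitem[BC92]{BC92} M. Ben-Or and R. Cleve. Computing algebraic formulas using a constant number of registers. \emph{SIAM J. Comput.}, 21(1), 1992.

\bibitem[CC88]{CC88} D. V. Chudnovsky and G. V. Chudnovsky. Algebraic complexities and algebraic curves over finite fields. \emph{J. Complexity}, 4(4), 1988.

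\bibitem[GS96]{GS96} A. Garcia and H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. \emph{J. Number Theory}, 61(2), 1996.

\bibitem[IH08]{IH08} S. Ishizaka and T. Hiroshima. Asymptotic teleportation scheme as a universal programmable quantum processor. \emph{Phys. Rev. Lett.}, 101, 2008.

\bibitem[LV16]{LV16} P. Lairez and T. Vaccon. On $p$-adic differential equations with separation of variables. In \emph{ISSAC}, 2016.

\bibitem[OAI26a]{OAI26a} OpenAI. An explicit power saving for the exact discrete Fourier transform. Preprint, \texttt{github.com/openai/math}, 2026.

\bibitem[OAI26b]{OAI26b} OpenAI. Preprint on upper and lower bounds for linear Fourier circuits, 2026. Reference [Ope26c] of~\cite{Ye26}.

\bibitem[She13]{She13} A. A. Sherstov. Making polynomials robust to noise. \emph{Theory of Computing}, 9, 2013.

\bibitem[Tom26]{Tom26} T. S. Tomar. Lower bounds for inner product and Kronecker powers: composite moduli, threshold gates, and linear circuits of every depth. arXiv:2612.00720, 2026.

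\bibitem[Ye26]{Ye26} L. Ye. Depth-size tradeoffs for the Walsh-Hadamard transform. arXiv:2612.27217, 2026.

\end{thebibliography}

\end{document}
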